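# Learning Ising models from one adversarially corrupted sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the interaction matrix of an Ising model on $n$ spins from a single sample, after an adversary who sees the sample has flipped $s=\epsilon n$ of its spins. Known one-sample guarantees assume clean data, and known outlier-robust guarantees need many independent samples. We give an estimator for any family of bounded-width models, with no high-temperature condition. Its error splits as $B+R+R^\top$, where $B$ obeys the Frobenius bound known for clean data and the Euclidean norms of the columns of $R$ sum to $O(s\sqrt{\log(2/\epsilon)})$. A converse shows that both parts are necessary, up to logarithms. This determines the minimax risk of every linear family with a bounded number of parameters, in every norm, to within a factor $O(\sqrt{\log n})$. For example, on every $d$-regular graph the optimal error for the inverse temperature is $\min\{1,\sqrt{d/n}+\epsilon\sqrt d\}$ up to logarithms, whereas pseudo-likelihood can fail when $\epsilon$ is of order $1/d$.

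## 1 Introduction

Learning graphical models is a central task in machine learning, and the Ising model is its basic example. For a symmetric matrix $J$ with zero diagonal and a vector $h\in\mathbb R^n$, the model with parameter $\theta=(J,h)$ is
$$P_\theta(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{\pm1\}^n .$$
When the *width* $\max_j\sum_i|J_{ij}|$ and the entries of $h$ are bounded, $J$ can be learned from i.i.d. samples (Vuffray et al., 2016; Klivans and Meka, 2017). At high temperature, the error remains nearly optimal when a small fraction of the samples are outliers (Prasad et al., 2020; Diakonikolas et al., 2021).

**Learning from one sample.** Spatial and network data often consist of one configuration. Estimation is then possible if $J$ lies in a known family. Chatterjee (2007a) treated one-parameter families using the pseudo-likelihood of Besag (1975). Dagan et al. (2021) treated arbitrary bounded-width families, and obtained Frobenius error $O(\sqrt{k\log n})$ for $k$-dimensional linear ones. These results require every spin to be reported correctly.

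**Our setting.** A sample $X\sim P_{\theta^*}$ is drawn, where $\theta^*=(J^*,h^*)$ belongs to a known family $\Theta$. All widths and external fields in $\Theta$ are bounded by a constant $M\ge1$. An adversary inspects $X$ and flips at most $s=\epsilon n$ spins. We observe the result $\tilde x$ and ask how accurately $J^*$ can be recovered.

There is no clean sample to fall back on, and a single flip may alter the conditional mean of every other spin. To our knowledge the optimal error was open even for one-parameter families.

### 1.1 Our contributions

1. In Section 2 we construct an estimator that compares candidate models through cleaned residuals. Theorem 1 shows that, for a $k$-dimensional linear family,
$$\hat J-J^*=B+R+R^\top,\qquad \|B\|_F\lesssim\sqrt{k\log n},\qquad \sum_j\|R_{:,j}\|_2\lesssim s\sqrt{\log(2/\epsilon)} .$$
For a general family, metric entropy replaces $k\log n$.

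2. Theorem 2 is a converse. No procedure can identify one among $N$ zero-field models of small width if each differs from a common center by $B+R+R^\top$, with $\|B\|_F\le c\sqrt{\log N}$ and $\sum_j\|R_{:,j}\|_2\le cs$.

3. We deduce minimax rates, up to logarithms, for every linear family of bounded dimension (Corollary 1) and for spread families of growing dimension (Corollary 2). We also obtain nearly optimal dependence on $\epsilon$ when there are many samples and all of them may be corrupted (Corollary 3).

Two limitations remain. The upper and lower bounds differ by square roots of logarithms. The estimator solves $n^{O(k)}$ convex programs, so it is efficient only for bounded $k$.

### 1.2 Related work

**One clean sample.** Further results on pseudo-likelihood include rates for the inverse temperature (Bhattacharya and Mukherjee, 2018) and joint estimation with an external field (Ghosal and Mukherjee, 2020; Daskalakis et al., 2019). The closest work to ours is Dagan et al. (2021). Remark 3 shows that pseudo-likelihood does not attain our rates under corruption.

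**Corrupted independent samples.** The guarantees of Prasad et al. (2020) and Diakonikolas et al. (2021) require most samples to be entirely clean. Goel et al. (2019) let every sample be affected, but by independent random failures. Adversarial corruption of individual coordinates has been studied in Gaussian regression by Diakonikolas et al. (2025). Their lower bounds, like ours, use couplings with few disagreements.

**Corrupted dependent data.** Bhatia et al. (2016) study scalar autoregressions with outliers. For vector autoregressions, Ruwanpathirana and Tyagi (2026) express corrupted states as a sparse additive term in the residuals. We use this reduction in (2.1), with an $\ell_1$ bound in place of sparsity. Gaitonde and Mossel (2024) learn from Glauber dynamics in which some nodes update adversarially.

**Techniques.** Several of our ingredients have earlier forms.

- Decompositions $R+R^\top$ with a penalty on columns are due to Mohan et al. (2014).
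- The summands of (2.4) are doubly robust estimating functions for an odds ratio (Chen, 2007; Tchetgen Tchetgen et al., 2010), and are related to interaction screening (Vuffray et al., 2016).
- Our cleaning step imposes a form of resilience (Steinhardt et al., 2018), and selection by pairwise tests follows Birgé (2006).
- Lemma 4 adapts the concentration method of Chatterjee (2007b).
- Lemma 8 refines, for small width, the transport bounds of Bresler and Nagaraj (2019) and Reinert and Ross (2019).

### 1.3 Notation

For a matrix $A$, $\|A\|_2$ is the spectral norm and $\|A\|_F$ is the Frobenius norm. The norm $\|A\|_{p,q}$ is the $\ell_q$ norm of the vector of column $\ell_p$ norms, so the width is $\|J\|_{1,\infty}$. Absolute values, $\tanh$ and inequalities act entrywise. The indicator vector of $S$ is $\mathbf 1_S$. Our errors are measured by the symmetric convex sets
$$\mathcal C(b,r)=\{B+R+R^\top:\ \|B\|_F\le b,\ \|R\|_{2,1}\le r\}.$$

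The Gaussian width of a set is $w(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y}\langle y,g\rangle$, where $g\sim\mathcal N(0,I)$. For a function $f$ on the cube, $\partial_lf(x)=\frac12(f(x^{l\to+})-f(x^{l\to-}))$ and $\nabla f=(\partial_lf)_l$. For vector-valued $F$, the matrix $\nabla F$ has columns $\partial_lF$.

Constants $c,C$ and those hidden in $\lesssim$ depend only on $M$. We assume $n\ge2$ and $s\in\{1,\dots,n\}$, and write $\ell=\sqrt{\log(2/\epsilon)}$.

## 2 A robust estimator based on cleaned residuals

We first describe a match between two candidates $\theta=(J,h)$ and $\theta'=(J',h')$. Primes mark quantities computed from $\theta'$. Put $\Delta=J-J'$ and $H=I+|J|+|J'|$.

**Residuals.** Let $\phi(x)=Jx+h$ and $\xi(x)=x-\tanh\phi(x)$. Under $P_\theta$, the residual $\xi_i$ has conditional mean zero given the other spins. If $\tilde x$ and $x$ disagree on $S$, then
$$|\xi(\tilde x)-\xi(x)|\le2H\mathbf 1_S,\qquad|\xi'(\tilde x)-\xi'(x)|\le2H\mathbf 1_S.\tag{2.1}$$
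When $|S|\le s$, the vector $2H\mathbf 1_S$ belongs to
$$\mathcal U=\{u:\ \|u\|_\infty\le2+4M,\ \|u\|_1\le(2+4M)s\}.\tag{2.2}$$

**Limiting the influence of each spin.** For $\tau>0$, let $K$ be the Frobenius projection of $\Delta$ onto the symmetric matrices with $\|K\|_{2,\infty}\le\tau$. Let $D=\langle K,\Delta\rangle$. Lemma 2 shows that, for some matrix $R$,
$$\Delta=K+R+R^\top,\qquad D=\|K\|_F^2+2\tau\|R\|_{2,1}.\tag{2.3}$$
It therefore suffices to distinguish the candidates when $D$ is large.

**Two statistics.** Let $\psi_{ij}(x)=x_i-\tanh(\phi_i(x)-J_{ij}x_j)$ be the residual at $i$ with the edge $ij$ removed. Define
$$T=\sum_{i,j}K_{ij}\,\psi_{ij}\psi'_{ji}\,e^{-J_{ij}x_ix_j},\qquad T'=\sum_{i,j}K_{ij}\,\psi_{ij}\psi'_{ji}\,e^{-J'_{ij}x_ix_j}.\tag{2.4}$$
We will see that $T$ is centered under $P_\theta$, that $T'$ is centered under $P_{\theta'}$, and that $T'-T\gtrsim D$ at every point of the cube. Define $\Gamma$ and $\Gamma'$ by
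$$T=\xi^\top K\xi'+\Gamma,\qquad T'=\xi^\top K\xi'+\Gamma'.$$
The terms $\Gamma,\Gamma'$ change by only $O(\tau)$ per flip. The bilinear term is the vulnerable part.

**Cleaning.** The constants $\eta,C_0,C_1,C_2$ below depend only on $M$ and are fixed in Appendix B. Put
$$\rho=C_0\sqrt D,\qquad\mathcal Y=\{y\in2K\mathcal U:\ \|y\|_2\le2\rho\}.$$
Call a vector $\zeta$ *regular* if
$$\|K\zeta\|_2\le\rho\quad\text{and}\quad\sup_{y\in\mathcal Y}|\langle y,\zeta\rangle|\le C_1\eta D.\tag{2.5}$$
In the bilinear term, we replace each observed residual by a nearby regular vector.

> **Algorithm 1.** *Input:* $\tilde x$, $s$, a finite set $\Theta_0\subseteq\Theta$, and $t\ge1$.
>
> 1. Set $\tau=t/(s\ell)$.
> 2. For each unordered pair $\theta,\theta'\in\Theta_0$ with $D\ge C_2t$, play a match.
>    - Search for a regular $\zeta\in\xi(\tilde x)+\mathcal U$ and a regular $\zeta'\in\xi'(\tilde x)+\mathcal U$.
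>    - If exactly one exists, its candidate wins.
>    - If both exist, set $\hat T=\zeta^\top K\zeta'+\Gamma(\tilde x)$ and $\hat T'=\zeta^\top K\zeta'+\Gamma'(\tilde x)$. Then $\theta$ wins if $|\hat T|<|\hat T'|$, and $\theta'$ wins if $|\hat T'|<|\hat T|$.
>    - In all other cases there is no winner.
> 3. Return a candidate $\hat\theta=(\hat J,\hat h)$ that wins all its matches, or any candidate if there is none.

Swapping the candidates replaces $(K,\hat T,\hat T')$ by $(-K,-\hat T',-\hat T)$ and preserves $D$. The order within a pair is therefore immaterial.

**Remark 1.** The projection defining $K$ and the searches for $\zeta,\zeta'$ are second-order cone programs of polynomial size. Indeed, by duality the supremum in (2.5) equals
$$\min_b\Big\{2\sup_{u\in\mathcal U}\langle u,K(\zeta-b)\rangle+2\rho\|b\|_2\Big\},$$
and the inner supremum is a multiple of the sum of the $s$ largest entries of $|K(\zeta-b)|$.

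## 3 Error bounds and their optimality

Our results use the following assumptions.

**Assumption 1 (Adversary).** The adversary knows $\theta^*$ and $X$, and outputs any $\tilde x\in\{\pm1\}^n$ that differs from $X$ in at most $s$ coordinates.

**Assumption 2 (Bounded width).** Every $(J,h)\in\Theta$ satisfies $\|J\|_{1,\infty}\le M$ and $\|h\|_\infty\le M$.

The constant $M$ is arbitrary. Low-temperature models with long-range order are allowed, and degrees may be unbounded.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\Theta_0\subseteq\Theta$ be a finite $\alpha$-net of $\Theta$ for the distance $\|J-J'\|_2+\|h-h'\|_\infty$. Let $\delta\in(0,1)$ and*
$$t=1+n\alpha+\log(|\Theta_0|/\delta).$$
*With probability at least $1-\delta$ over $X$, simultaneously for all permitted $\tilde x$, the output of Algorithm 1 satisfies*
$$\hat J-J^*\in\mathcal C\big(C\sqrt t,\ Cs\ell\big).$$

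If $\Theta$ lies in a $k$-dimensional space, a volume argument gives a $(1/n)$-net of size at most $(1+4Mn)^k$. Then $t\lesssim k\log n+\log(1/\delta)$, so the first radius is the clean-data rate of Dagan et al. (2021).

The second radius reflects what the adversary can imitate. At high temperature, moving the couplings of one spin by a vector of Euclidean norm $r$ can be simulated with $O(r)$ flips in expectation. This leads to the converse.

**Theorem 2.** *Let $N\ge2$, and let $J_0,J_1,\dots,J_N$ be interaction matrices of width at most $1/4$, with zero external field. Suppose that*
$$J_v-J_0\in\tfrac1{150}\,\mathcal C\big(\sqrt{\log N},\,s\big)\qquad(v=1,\dots,N).$$
*Let $v$ be uniform on $\{1,\dots,N\}$ and $J^*=J_v$. There is an adversary satisfying Assumption 1 against which every procedure identifies $v$ with probability at most $3/4$.*

For the next two results, let $V$ be a $k$-dimensional space of symmetric matrices with zero diagonal, and let $\Theta=\{(J,0):J\in V,\ \|J\|_{1,\infty}\le M\}$. The *minimax risk* is the least error that an estimator can guarantee with probability $4/5$, for all $\theta^*\in\Theta$ and all adversaries.

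**Corollary 1 (Any linear family).** *For any seminorm $\|\cdot\|$ on $V$, let*
$$\omega=\max\{\|\Delta\|:\ \Delta\in V\cap\mathcal C(1,s),\ \|\Delta\|_{1,\infty}\le1\}.$$
*The minimax risk in this seminorm lies between $\omega/400$ and $C\omega\sqrt{k\log n}$.*

**Corollary 2 (Spread families).** *Suppose that $\|\Delta\|_{2,\infty}^2\le\mu\|\Delta\|_F^2/n$ for all $\Delta\in V$. With probability at least $1-\delta$,*
$$\|\hat J-J^*\|_F\lesssim\sqrt{k\log n+\log(1/\delta)}+\epsilon\sqrt{\mu n\log(2/\epsilon)} .$$
*Conversely, for every $V$ the minimax Frobenius risk is at least $c\min\{r_0,\sqrt k+\epsilon\sqrt n\}$. Here $r_0$ is the radius of the largest centered Frobenius ball of $V$ whose elements have width at most $1/4$.*

For example, let $J^*=\beta^*A$, where $A$ is the adjacency matrix of any $d$-regular graph divided by $d$. Then $k=\mu=1$, $\|A\|_F=\sqrt{n/d}$ and $r_0=\|A\|_F/4$. Hence
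$$|\hat\beta-\beta^*|\lesssim\sqrt{\frac{d\log n}{n}}+\epsilon\sqrt{d\log(2/\epsilon)},\tag{3.1}$$
and no estimator improves on $c\min\{1,\sqrt{d/n}+\epsilon\sqrt d\}$.

**Corollary 3 (Many corrupted samples).** *Consider $m$ independent samples from any model on $p\ge2$ spins that satisfies Assumption 2. Suppose that each coordinate is flipped adversarially in at most $\epsilon m$ samples, where $\epsilon m$ is a positive integer. Some estimator achieves, with probability at least $1-\delta$,*
$$\|\hat J-J^*\|_F\lesssim\sqrt{\frac{p^2\log(mp)+\log(1/\delta)}{m}}+\epsilon\sqrt{p\log(2/\epsilon)} .$$
*If $\epsilon m\ge4\log(4p)$, the minimax risk is at least $c\,\epsilon\sqrt p$.*

**Remark 2.** The lower bounds use high-temperature models, which suffices for minimax statements. Particular low-temperature models may be easier to learn.

**Remark 3 (Pseudo-likelihood is suboptimal).** In (3.1), take disjoint cliques of size $d+1$ and $\beta^*=0$. Let the adversary set all spins to $+1$ in a fraction $\epsilon=10/d$ of the cliques. The pseudo-log-likelihood is concave in $\beta$, and its derivative at $\beta=1$ is at least
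$$\epsilon n(1-\tanh1)+\sum_{i\text{ in untouched cliques}}\big[X_i(AX)_i-(AX)_i^2\big].$$
The first term exceeds $2n/d$. The untouched cliques contribute independent terms with mean $-(d+1)/d$ and bounded variance. As $n/d\to\infty$, the maximizer is therefore at least $1$ with probability tending to one. By contrast, (3.1) tends to zero when $1\ll d\ll n/\log n$.

The proof of Theorem 1 is in Appendix B. Its steps are as follows.

1. Lemma 3 shows that $T'-T\gtrsim D$ pointwise, and that $T$ is a sum of conditionally centered terms.
2. Lemma 4 is a self-normalized exponential inequality for such sums, valid at every temperature. It implies that the clean residual is regular (Lemma 5).
3. The fluctuations of $T$ involve $\|K\xi'\|_2$, which may be very large at low temperature. If a regular $\zeta'$ exists, however, then $K\xi'+z$ is short for some $z$ in a small fixed net. Lemma 6 controls the statistic shifted by $z$.
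4. Lemma 7 concludes that the correct candidate wins a match except with probability $6e^{-\eta^2D}$. A union bound and (2.3) finish the proof.

## References

- J. Besag (1975). Statistical analysis of non-lattice data. *The Statistician*.
- K. Bhatia, P. Jain, P. Kamalaruban, P. Kar (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.
- B. Bhattacharya, S. Mukherjee (2018). Inference in Ising models. *Bernoulli*.
- L. Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- G. Bresler, D. Nagaraj (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.*
- S. Chatterjee (2007a). Estimation in spin glasses: a first step. *Ann. Statist.*
- S. Chatterjee (2007b). Stein's method for concentration inequalities. *Probab. Theory Related Fields*.
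- H. Y. Chen (2007). A semiparametric odds ratio model for measuring association. *Biometrics*.
- Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros (2021). Learning Ising models from one or multiple samples. *STOC*.
- C. Daskalakis, N. Dikkala, I. Panageas (2019). Regression from dependent observations. *STOC*.
- I. Diakonikolas, J. Diakonikolas, D. Kane, J. Lee, T. Pittas (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
- I. Diakonikolas, D. Kane, A. Stewart, Y. Sun (2021). Outlier-robust learning of Ising models under Dobrushin's condition. *COLT*.
- J. Gaitonde, E. Mossel (2024). A unified approach to learning Ising models: beyond independence and bounded width. *STOC*.
- P. Ghosal, S. Mukherjee (2020). Joint estimation of parameters in Ising model. *Ann. Statist.*
- S. Goel, D. Kane, A. Klivans (2019). Learning Ising models with independent failures. *COLT*.
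- A. Klivans, R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.
- K. Mohan, P. London, M. Fazel, D. Witten, S.-I. Lee (2014). Node-based learning of multiple Gaussian graphical models. *JMLR*.
- A. Prasad, V. Srinivasan, S. Balakrishnan, P. Ravikumar (2020). On learning Ising models under Huber's contamination model. *NeurIPS*.
- G. Reinert, N. Ross (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.*
- A. K. Ruwanpathirana, H. Tyagi (2026). RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
- J. Steinhardt, M. Charikar, G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- E. Tchetgen Tchetgen, J. Robins, A. Rotnitzky (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*.
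- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- M. Vuffray, S. Misra, A. Lokhov, M. Chertkov (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
- L. Wu (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*

## A Technical tools

We use three published results. The constants in the first two are absolute.

**Theorem 3** (Talagrand's comparison inequality; Vershynin, 2018, Sections 8.5–8.6). *Suppose that $\mathbb Ee^{\langle a,Z\rangle}\le e^{\sigma^2\|a\|_2^2}$ for all $a\in\mathbb R^n$. For any bounded symmetric set $\mathcal Y$ and any $u>0$, with probability at least $1-2e^{-u}$,*
$$\sup_{y\in\mathcal Y}|\langle y,Z\rangle|\le C\sigma\Big(w(\mathcal Y)+\sqrt u\,\sup_{y\in\mathcal Y}\|y\|_2\Big).$$

**Theorem 4** (Sudakov's inequality; Vershynin, 2018, Section 7.4). *Every $\rho$-separated subset $\mathcal Z$ of a set $\mathcal Y\subseteq\mathbb R^n$ satisfies $\log|\mathcal Z|\le Cw(\mathcal Y)^2/\rho^2$.*

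**Theorem 5** (Poincaré inequality under Dobrushin's condition; Wu, 2006). *In an Ising model of width at most $1/2$, every function $f$ satisfies $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|_2^2$.*

We also need two elementary facts.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be centered Gaussians with variances at most $\tau^2$ and arbitrary dependence. The expected sum of the $s$ largest $|Z_i|$ is at most $s\tau\sqrt{2\log(2n/s)}$.*

*Proof.* Let $Y$ be the average of these $s$ values. For $\lambda>0$, Jensen's inequality gives
$$e^{\lambda\mathbb EY}\le s^{-1}\sum_i\mathbb Ee^{\lambda|Z_i|}\le(2n/s)e^{\lambda^2\tau^2/2}.$$
Optimize over $\lambda$. ∎

The second fact is a product rule. On the cube, $\partial_l(fg)=g\,\partial_lf+f\,\partial_lg-2x_l\,\partial_lf\,\partial_lg$. For vector-valued $F,G$ this yields
$$\|\nabla\langle F,G\rangle\|_2\le\|(\nabla F)^\top G\|_2+\|(\nabla G)^\top F\|_2+2\|\nabla F\|_2\|\nabla G\|_F.\tag{A.1}$$

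## B Proof of Theorem 1

We state the lemmas and combine them first. The proofs of Lemmas 2–7 follow.

Call a symmetric matrix $K$ *admissible* for $\Delta$ if each $K_{ij}$ lies between $0$ and $\Delta_{ij}$. Such a matrix has zero diagonal, and with $D=\langle K,\Delta\rangle$ it satisfies
$$\|K\|_2\le\|K\|_{1,\infty}\le2M,\qquad\|K\|_F^2\le D.\tag{B.1}$$

**Lemma 2.** *The projection $K$ of Section 2 is admissible and satisfies (2.3). If $\Delta\in\mathcal C(b,r)$ with $b,r>0$ and $\tau=b^2/r$, then $\|K\|_F\le2b$ and $\|R\|_{2,1}\le2r$.*

In Lemmas 3–7, $X\sim P_\theta$ and $K$ is any admissible matrix with $D>0$. The set $\mathcal U$ is any compact convex set that is *solid*, meaning that $u\in\mathcal U$ and $|u'|\le|u|$ imply $u'\in\mathcal U$. Let $\kappa_i=\|K_{:,i}\|_2$. Since $|\nabla\xi|\le I+|J|$ entrywise, and likewise for $\xi'$, at every point we have
$$\|\nabla\xi\|_2\le1+M,\qquad\|\nabla\xi'\|_2\le1+M.\tag{B.2}$$

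**Deterministic properties.**

**Lemma 3.** *Let $c_0=e^{-M}(1-\tanh2M)^2$. At every point of the cube:*

1. *$T'-T\ge c_0D$.*
2. *$T=\langle a,\xi\rangle$, where $a_i$ does not depend on $x_i$ and $\|a-K\xi'\|_2\lesssim\|K\|_F$.*
3. *$|\partial_l\Gamma|\lesssim(H\kappa)_l$ for all $l$. In particular, $\|\nabla\Gamma\|_2\lesssim\|K\|_F$.*

**Concentration.**

**Lemma 4.** *Let $f=\langle a,\xi\rangle$, where each $a_i$ is a function that does not depend on $x_i$. Suppose that a function $Q$ and a number $L\ge0$ satisfy, pointwise,*
$$\|a\|_2^2\le Q,\qquad\|\nabla f\|_2^2\le Q,\qquad\|\nabla Q\|_2^2\le L^2Q.$$
*Then $\mathbb E\exp(\lambda f-2\lambda^2Q)\le1$ whenever $2|\lambda|L\le1$.*

**Lemma 5.** *There are $C_0,C_1\ge1$, depending only on $M$, with the following property. If $\eta\in(0,1]$ and $w(K\mathcal U)\le\eta D$, then $\xi(X)$ is regular with probability at least $1-4e^{-\eta^2D}$.*

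For $z\in\mathbb R^n$, write $q_z=\|K\xi\|_2^2+\|K\xi'+z\|_2^2+\|K\|_F^2$.

**Lemma 6.** *There is $\lambda_0>0$, depending only on $M$, with the following property. For fixed $z$, $\lambda\in(0,\lambda_0]$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$|T(X)+\langle z,\xi(X)\rangle|\le C\lambda\,q_z(X)+u/\lambda .$$

**A single match.**

**Lemma 7.** *There is $\eta>0$, depending only on $M$, such that the following holds when $w(K\mathcal U)\le\eta D$. With probability at least $1-6e^{-\eta^2D}$, the candidate $\theta$ wins on every input $\tilde x$ whose set $S$ of disagreements with $X$ satisfies $2H\mathbf 1_S\in\mathcal U$.*

**The final bound.** Take $\mathcal U$ from (2.2) and $K$ from Algorithm 1. Each coordinate of $Kg$ has variance at most $\tau^2$. By Lemma 1,
$$w(K\mathcal U)\le\sqrt2\,(2+4M)s\tau\ell=\sqrt2\,(2+4M)t.$$
Set $C_2=\max\{\sqrt2(2+4M)/\eta,\ 4/\eta^2\}$. Every match that is played then has $w(K\mathcal U)\le\eta D$ and $\eta^2D\ge4t$.

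Choose $\theta^\circ\in\Theta_0$ within distance $\alpha$ of $\theta^*$. Let $\mathcal E$ be the set of $X$ for which $\theta^\circ$ wins all its matches on every permitted $\tilde x$. Lemma 7 and a union bound give $P_{\theta^\circ}(\mathcal E^c)\le6|\Theta_0|e^{-4t}$.

The exponents defining $P_{\theta^*}$ and $P_{\theta^\circ}$ differ pointwise by at most $n\alpha$. Hence $P_{\theta^*}\le e^{2n\alpha}P_{\theta^\circ}$, and
$$P_{\theta^*}(\mathcal E^c)\le6|\Theta_0|e^{2n\alpha-4t}\le\delta.$$

On $\mathcal E$, both $\theta^\circ$ and the output $\hat\theta$ win all their matches. They cannot have played each other, so this pair has $D<C_2t$. By (2.3),
$$\hat J-J^\circ=K+R+R^\top,\qquad\|K\|_F^2\le C_2t,\qquad\|R\|_{2,1}\le\frac{C_2t}{2\tau}=\frac{C_2}2s\ell.$$
Finally, $\|J^\circ-J^*\|_F^2\le n\|J^\circ-J^*\|_2^2\le2Mn\alpha\le2Mt$. Taking $B=K+J^\circ-J^*$ proves the theorem. ∎

### B.1 Proof of Lemma 2

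The zero matrix is strictly feasible, so the Karush–Kuhn–Tucker conditions hold. They give $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\ge0$ with
$$\Delta-K=K\Lambda+\Lambda K,$$
where $\lambda_j>0$ only if $\|K_{:,j}\|_2=\tau$. Thus $K_{ij}=\Delta_{ij}/(1+\lambda_i+\lambda_j)$, which shows admissibility.

Let $R=K\Lambda$. Then $\|R\|_{2,1}=\tau\sum_j\lambda_j$ and $\langle K,R\rangle=\tau^2\sum_j\lambda_j$. This proves (2.3).

If $\Delta\in\mathcal C(b,r)$ and $\tau=b^2/r$, then
$$D\le b\|K\|_F+2\tau r\le b\sqrt D+2b^2.$$
Hence $D\le4b^2$, and (2.3) gives both bounds. ∎

### B.2 Proof of Lemma 3

*Part 1.* The argument of $\tanh$ in $\psi_{ij}$ is at most $2M$ in absolute value. So $x_i\psi_{ij}\ge1-\tanh2M$, and likewise $x_j\psi'_{ji}\ge1-\tanh 2M$. With $\sigma=x_ix_j$, the $(i,j)$ term of $T'-T$ equals
$$K_{ij}(x_i\psi_{ij})(x_j\psi'_{ji})\,\sigma\big(e^{-\sigma J'_{ij}}-e^{-\sigma J_{ij}}\big)=K_{ij}(x_i\psi_{ij})(x_j\psi'_{ji})\int_{J'_{ij}}^{J_{ij}}e^{-\sigma v}\,dv.$$
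Since $K_{ij}\Delta_{ij}\ge0$, this is at least $c_0K_{ij}\Delta_{ij}$.

*Part 2.* For $x_i=\pm1$ we have $x_i-\tanh y=x_ie^{-x_iy}/\cosh y$. Therefore
$$\psi_{ij}e^{-J_{ij}x_ix_j}=\xi_i\,\frac{\cosh\phi_i}{\cosh(\phi_i-J_{ij}x_j)}.$$
It follows that $T=\langle a,\xi\rangle$ with
$$a_i=\sum_{j\ne i}K_{ij}\,\psi'_{ji}\,\frac{\cosh\phi_i}{\cosh(\phi_i-J_{ij}x_j)}.$$
Neither $\psi'_{ji}$ nor $\phi_i$ depends on $x_i$, so neither does $a_i$. The ratio is $1+O(|J_{ij}|)$, and $|\psi'_{ji}-\xi'_j|\le|J'_{ij}|$. Consequently
$$|a_i-(K\xi')_i|\lesssim\sum_j|K_{ij}|\big(|J_{ij}|+|J'_{ij}|\big)\le2M\kappa_i.\tag{B.3}$$
The claim follows from $\|\kappa\|_2=\|K\|_F$.

*Part 3.* We can write $\Gamma=\sum_{i,j}K_{ij}\,G(x_i,x_j,\phi_i,\phi'_j;J_{ij},J'_{ij})$, where
$$G(p,q,y,y';\gamma,\gamma')=\big(p-\tanh(y-\gamma q)\big)\big(q-\tanh(y'-\gamma'p)\big)e^{-\gamma pq}-(p-\tanh y)(q-\tanh y').$$
This function is smooth, and it vanishes identically when $\gamma=\gamma'=0$. On $[-2M,2M]^6$, its derivatives in the first four arguments are therefore $O(|\gamma|+|\gamma'|)$.

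Flipping $x_l$ moves those four arguments by at most $2(H_{il}+H_{jl})$ in total. By symmetry and the last inequality of (B.3),
$$|\partial_l\Gamma|\lesssim\sum_{i,j}|K_{ij}|\big(|J_{ij}|+|J'_{ij}|\big)(H_{il}+H_{jl})\lesssim(H\kappa)_l.$$
The gradient bound follows from $\|H\|_2\le1+2M$. ∎

### B.3 Proof of Lemma 4

Replacing $a$ by $-a$ if necessary, assume $\lambda\ge0$. Let $\Psi=\lambda f-2\lambda^2Q$. Then
$$\|\nabla\Psi\|_2\le(\lambda+2\lambda^2L)\sqrt Q\le2\lambda\sqrt Q.$$

Condition on all spins except $X_i$. Let $p_\pm$ be the conditional probabilities of $X_i=\pm1$, and let $\Psi_\pm$ be the corresponding values of $\Psi$. We have
$$\mathbb E[\xi_ie^\Psi\mid X_{-i}]=2p_+p_-(e^{\Psi_+}-e^{\Psi_-}).$$
The inequality $|e^y-e^{y'}|\le\frac12|y-y'|(e^y+e^{y'})$ gives
$$\big|\mathbb E[\xi_ie^\Psi\mid X_{-i}]\big|\le2p_+p_-|\partial_i\Psi|(e^{\Psi_+}+e^{\Psi_-})\le2|\partial_i\Psi|\;\mathbb E[e^\Psi\mid X_{-i}].$$
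Both $a_i$ and $\partial_i\Psi$ are functions of $X_{-i}$. Multiply by $|a_i|$, take expectations and sum over $i$ to get
$$\mathbb E[fe^\Psi]\le2\,\mathbb E\big[\|a\|_2\|\nabla\Psi\|_2\,e^\Psi\big]\le4\lambda\,\mathbb E[Qe^\Psi].$$
Thus $\frac d{d\lambda}\mathbb Ee^\Psi=\mathbb E[(f-4\lambda Q)e^\Psi]\le0$ throughout the stated range. At $\lambda=0$ the expectation equals one. ∎

### B.4 Proof of Lemma 5

Apply Lemma 4 with a constant vector $a$, $Q=(1+M)^2\|a\|_2^2$, $L=0$ and $\lambda=1$. Its hypotheses hold by (B.2), so
$$\mathbb Ee^{\langle a,\xi\rangle}\le e^{2(1+M)^2\|a\|_2^2}.$$

Now use Theorem 3 twice, with $u=\eta^2D$. The image of the unit ball under $K$ has Gaussian width at most $\|K\|_F$ and radius at most $2M$. By (B.1),
$$\|K\xi\|_2\lesssim\|K\|_F+2M\eta\sqrt D\lesssim\sqrt D.$$
This fixes $C_0$. For the set $\mathcal Y$ we obtain
$$\sup_{y\in\mathcal Y}|\langle y,\xi\rangle|\lesssim2w(K\mathcal U)+2\rho\,\eta\sqrt D\lesssim\eta D.$$
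This fixes $C_1$. Neither constant depends on $\eta$. ∎

### B.5 Proof of Lemma 6

Let $F=K\xi'+z$ and $f=T+\langle z,\xi\rangle$. With $a$ from Lemma 3,
$$f=\langle a+z,\xi\rangle=\langle\xi,F\rangle+\Gamma.$$
We verify the three hypotheses of Lemma 4. By (B.1) and (B.2), the matrix $\nabla F=K\nabla\xi'$ satisfies $\|\nabla F\|_2\lesssim1$ and $\|\nabla F\|_F\lesssim\|K\|_F$.

- Part 2 of Lemma 3 gives $\|a+z\|_2\lesssim\|F\|_2+\|K\|_F\lesssim\sqrt{q_z}$.
- We have $(\nabla F)^\top\xi=(\nabla\xi')^\top K\xi$. So (A.1) and part 3 of Lemma 3 give $\|\nabla f\|_2\lesssim\|F\|_2+\|K\xi\|_2+\|K\|_F\lesssim\sqrt{q_z}$.
- By (A.1), $\|\nabla\langle F,F\rangle\|_2\lesssim\|F\|_2+\|K\|_F$. The same holds with $K\xi$ in place of $F$. Hence $\|\nabla q_z\|_2\lesssim\sqrt{q_z}$.

Lemma 4 therefore applies with $Q=Cq_z$ and with some $L>0$ depending only on $M$. Take $\lambda_0=1/(2L)$ and apply Markov's inequality with $\pm\lambda$. ∎

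### B.6 Proof of Lemma 7

Let $\eta\le\min\{1,\lambda_0\}$. No implicit constant in this proof depends on $\eta$.

Let $\mathcal Z$ be a maximal $\rho$-separated subset of $2K\mathcal U$. By Theorem 4, $\log|\mathcal Z|\lesssim\eta^2D$. Apply Lemma 6 to each $z\in\mathcal Z$, with $\lambda=\eta$ and $u=\eta^2D+\log|\mathcal Z|$. Combined with Lemma 5, this shows that with probability at least $1-6e^{-\eta^2D}$, the vector $\xi(X)$ is regular and
$$|T(X)+\langle z,\xi(X)\rangle|\lesssim\eta\,(q_z(X)+D)\qquad\text{for all }z\in\mathcal Z.\tag{B.4}$$
This event depends only on $X$. Suppose it holds, fix any $\tilde x$ as in the lemma, and abbreviate $\xi=\xi(X)$ and $\xi'=\xi'(X)$.

By (2.1) and solidity, $\xi\in\xi(\tilde x)+\mathcal U$. So the algorithm finds a regular $\zeta$. If there is no regular $\zeta'$, then $\theta$ wins. Assume from now on that $\zeta'$ exists. Then $\zeta-\xi$ and $\zeta'-\xi'$ both lie in $2\mathcal U$.

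Put $y=K(\zeta'-\xi')\in2K\mathcal U$, and choose $z\in\mathcal Z$ with $\|y-z\|_2\le\rho$. Expanding the definitions gives
$$\hat T=\underbrace{\langle K(\zeta-\xi),\zeta'\rangle}_{(I)}+\underbrace{\langle y-z,\xi\rangle}_{(II)}+\underbrace{T(X)+\langle z,\xi\rangle}_{(III)}+\underbrace{\Gamma(\tilde x)-\Gamma(X)}_{(IV)}.$$

*Term (I).* Both $\zeta$ and $\xi$ are regular, so $\|K(\zeta-\xi)\|_2\le2\rho$. Thus $K(\zeta-\xi)\in\mathcal Y$. Regularity of $\zeta'$ gives $|(I)|\le C_1\eta D$.

*Term (II).* The set $2K\mathcal U$ is symmetric and convex, so $(y-z)/2\in\mathcal Y$. Regularity of $\xi$ gives $|(II)|\le2C_1\eta D$.

*Term (III).* We have $\|K\xi\|_2\le\rho$ and $\|K\xi'+z\|_2=\|K\zeta'-(y-z)\|_2\le2\rho$. Hence $q_z(X)\lesssim D$, and (B.4) gives $|(III)|\lesssim\eta D$.

*Term (IV).* Let $u_S=2H\mathbf 1_S\in\mathcal U$. Flipping the spins of $S$ one at a time, part 3 of Lemma 3 gives $|(IV)|\lesssim\langle u_S,\kappa\rangle$. By solidity,
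$$w(K\mathcal U)\ge\mathbb E\langle u_S,|Kg|\rangle=\sqrt{2/\pi}\,\langle u_S,\kappa\rangle.$$
Hence $|(IV)|\lesssim\eta D$.

Altogether $|\hat T|\le C\eta D$. Choose $\eta$ so that $C\eta<c_0/2$. By part 1 of Lemma 3,
$$\hat T'-\hat T=T'(\tilde x)-T(\tilde x)\ge c_0D.$$
Therefore $|\hat T'|>c_0D/2>|\hat T|$, and $\theta$ wins. ∎

## C Proof of Theorem 2

All external fields in this appendix are zero, and we write $P_J$ for the model.

**Lemma 8.** *Let $J,J'$ have width at most $1/2$.*

1. *Under $P_J$, $\mathbb E\langle b,X\rangle^2\le\frac52\|b\|_2^2$ for all $b$.*
2. *If $J'-J=R+R^\top$, there is a coupling of $P_J$ and $P_{J'}$ with expected Hamming distance at most $6\|R\|_{2,1}$.*

**Removing the column part.** By Lemma 2, we can write $J_v-J_0=K_v+R_v+R_v^\top$, where $K_v$ is admissible and
$$\|K_v\|_F\le\frac{\sqrt{\log N}}{75},\qquad\|R_v\|_{2,1}\le\frac s{75}.$$
Let $\bar J_v=J_0+K_v$. Its entries lie between those of $J_0$ and $J_v$, so its width is at most $1/2$.

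Lemma 8 couples $X\sim P_{J_v}$ with $Y\sim P_{\bar J_v}$ at expected distance at most $6s/75<s/12$. Given $X$, the adversary draws $Y$ from this coupling. It outputs $Y$ if the distance is at most $s$, and $X$ otherwise. By Markov's inequality, the observed law is within total variation distance $1/12$ of $P_{\bar J_v}$.

**Bounding the remaining information.** Along the segment from $J_0$ to $\bar J_v$, Theorem 5 and part 1 of Lemma 8 give
$$\operatorname{Var}(\tfrac12X^\top K_vX)\le2\,\mathbb E\|K_vX\|_2^2\le5\|K_v\|_F^2.$$
Therefore
$$\mathrm{KL}(P_{\bar J_v}\|P_{J_0})=\int_0^1u\operatorname{Var}_{J_0+uK_v}(\tfrac12X^\top K_vX)\,du\le\tfrac52\|K_v\|_F^2<\frac{\log N}{100}.$$

Suppose a procedure identifies $v$ with probability greater than $3/4$. On a sample from $P_{\bar J_v}$ it then succeeds with probability $\pi\ge2/3$. On a sample from $P_{J_0}$ drawn independently of $v$, it succeeds with probability $1/N$. By data processing, the binary divergence satisfies $\mathrm{kl}(\pi,1/N)<\frac1{100}\log N$.

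On the other hand, $\mathrm{kl}(\pi,1/N)\ge\mathrm{kl}(\frac23,\frac1N)\ge0.08\log N$. For $N=2$ this is a direct evaluation, and for $N\ge3$ it follows from $\mathrm{kl}(\frac23,\frac1N)\ge\frac23\log N-0.64$. This contradiction proves the theorem. ∎

### C.1 Proof of Lemma 8

Under $P_J$, define the seminorm
$$[g]=\sup\{|\operatorname{Cov}(f,g)|:\ |\partial_if|\le1\text{ pointwise for all }i\}.$$
If $g$ does not depend on $x_i$, then $\operatorname{Cov}(f,\xi_ig)=\mathbb E[(1-\tanh^2\phi_i)\,g\,\partial_if]$. Since $x_i=\xi_i+\tanh\phi_i$, such a function satisfies
$$[x_ig]\le\mathbb E|g|+[g\tanh\phi_i].\tag{C.1}$$

Write $x_I=\prod_{i\in I}x_i$. The Taylor coefficients of $\tanh$ have the same absolute values as those of $\tan$. Hence $\tanh\phi_i$ is a linear combination of monomials $x_I$ with $|I|$ odd, and the absolute values of its coefficients sum to at most $\tan\frac12<\frac35$.

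*Part 1.* Let $A_0=\max_I[x_I]$. Constants have seminorm zero. For nonempty $I$, pick $i\in I$ and apply (C.1) to $g=x_{I\setminus i}$. This gives $A_0\le1+\frac35A_0$, so $A_0\le\frac52$.

Taking $f=\sum_l\pm x_l$ shows that $\sum_l|\operatorname{Cov}(X_l,X_j)|\le\frac52$ for every $j$. The covariance matrix thus has spectral norm at most $\frac52$. Since $\mathbb EX=0$, part 1 follows.

*Part 2.* Let $A_1$ be the maximum of $[x_I\langle b,x\rangle]$ over odd $|I|$ and $\|b\|_2\le1$. It is finite by compactness. For such $I$ and $b$, pick $i\in I$ and let $b'$ be $b$ with its $i$-th entry set to zero. Then
$$x_I\langle b,x\rangle=b_i\,x_{I\setminus i}+x_i\cdot x_{I\setminus i}\langle b',x\rangle.$$
Apply (C.1) and part 1 to the second term. The product of $x_{I\setminus i}$ with a monomial of odd degree again has odd degree. Therefore
$$A_1\le\tfrac52+\sqrt{\tfrac52}+\tfrac35A_1,$$
which gives $A_1\le11$.

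This bound holds for each $J_u=J+u(J'-J)$ with $u\in[0,1]$. If $f$ is $1$-Lipschitz for the Hamming distance, then $|\partial_if|\le\frac12$, and
$$\Big|\frac d{du}\mathbb E_{J_u}f\Big|=\Big|\sum_j\operatorname{Cov}_{J_u}\big(f,\ x_j\langle R_{:,j},x\rangle\big)\Big|\le\tfrac{11}2\|R\|_{2,1}.$$
Integrate over $u$ and apply Kantorovich duality. ∎

## D Proofs of the corollaries

Throughout, $\Theta_0$ is a $(1/n)$-net of the size given after Theorem 1.

### D.1 Proof of Corollary 1

Apply Theorem 1 with $\delta=1/5$. The error $\hat J-J^*$ lies in $V$, has width at most $2M$, and belongs to $C\sqrt{k\log n}\;\mathcal C(1,s)$. After division by $C'\sqrt{k\log n}$, it is feasible in the definition of $\omega$. This gives the upper bound.

For the lower bound, let $\Delta$ attain $\omega$. Apply Theorem 2 with $N=2$, $J_0=J_1=0$ and $J_2=\Delta/200$. An error below $\omega/400$ would identify the model. ∎

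### D.2 Proof of Corollary 2

If $\Delta\in V\cap\mathcal C(b,r)$, then
$$\|\Delta\|_F^2\le b\|\Delta\|_F+2r\|\Delta\|_{2,\infty}\le\big(b+2r\sqrt{\mu/n}\big)\|\Delta\|_F.$$
Together with Theorem 1, this gives the upper bound.

Conversely, every symmetric $\Delta$ with $\|\Delta\|_F\le b+2r/\sqrt n$ lies in $\mathcal C(b,r)$. To see this, split $\Delta$ into two multiples of itself with norms at most $b$ and $2r/\sqrt n$. Let $R$ be half of the second, and use $\|R\|_{2,1}\le\sqrt n\|R\|_F$.

Now let
$$r_1=\min\Big\{r_0,\ \tfrac1{150}\big(\sqrt{k\log2}+2\epsilon\sqrt n\big)\Big\}.$$
By a volume argument, the Frobenius ball of $V$ with radius $r_1$ contains $2^k$ points at mutual distances at least $r_1/2$. They satisfy the hypotheses of Theorem 2 with $J_0=0$. The minimax risk is therefore at least $r_1/4$. ∎

### D.3 Proof of Corollary 3

**Upper bound.** View the data as one sample on $n=mp$ spins, with interaction matrix $I_m\otimes J^*$. This family has dimension at most $p^2$, so $t\lesssim p^2\log n+\log(1/\delta)$.

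Replace (2.2) by the set of arrays $u\in\mathbb R^{m\times p}$ whose entries are at most $2+4M$ in absolute value and whose columns have $\ell_1$ norm at most $(2+4M)\epsilon m$. This set $\mathcal U$ is compact, convex and solid. All diagonal blocks of $H$ are equal, so $\mathcal U$ contains $2H\mathbf 1_S$ for every permitted $S$.

For candidates $J,J'\in\mathbb R^{p\times p}$, use the admissible matrix $K=I_m\otimes(J-J')$. Then $D=m\|J-J'\|_F^2$. Applying Lemma 1 to each column gives
$$w(K\mathcal U)\lesssim\epsilon m\ell\,\|J-J'\|_{2,1}\le\epsilon\ell\sqrt{mp}\,\sqrt D.$$

Play a match whenever $D\ge C(t+mp\,\epsilon^2\ell^2)$. For large $C$, every match has $w(K\mathcal U)\le\eta D$ and $\eta^2D\ge4t$. As in Appendix B, with probability at least $1-\delta$ the output does not play $\theta^\circ$. Also $m\|J^\circ-J^*\|_F^2\le2Mt$. Hence
$$m\|\hat J-J^*\|_F^2\lesssim t+mp\,\epsilon^2\ell^2.$$

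**Lower bound.** Let $h=0$, and let $J$ couple $\lfloor p/2\rfloor$ disjoint pairs with strength $\beta$, where $\tanh\beta=\epsilon/2$. Whenever the two spins of a pair agree, the adversary flips the second with probability $\epsilon/(2+\epsilon)$. The resulting data are exactly uniform.

Each second coordinate is flipped a $\mathrm{Bin}(m,\epsilon/4)$ number of times. By Chernoff's bound, some budget would be exceeded with probability at most $\frac p2e^{-\epsilon m/4}\le\frac18$. In that case the adversary makes no change.

The observations under $J$ are thus within total variation distance $1/8$ of clean observations under the zero matrix. No estimator can have error below $\|J\|_F/2$ with probability $4/5$ under both, and $\|J\|_F\gtrsim\epsilon\sqrt p$. ∎
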